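\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calL}{\mathcal{L}}
\DeclareMathOperator{\EX}{\mathbb{E}}
\DeclareMathOperator{\clip}{clip}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\title{Discretization Invariance Without Regularity:\\ Burgers' Equation Has No Algebraic Rate in Two Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Discretization guarantees for sensor-based PDE surrogates usually assume that the observed state is smooth. We ask whether nonlinear dynamics, which destroy fine oscillations, can replace that assumption. We study Burgers' equation in spatial dimension $D$, with states that are merely bounded and are observed at $N$ random sensors. For $D=1$, the optimal forecast error is of order $N^{-1/3}$, and the upper bound is uniform in the viscosity. For every $D\ge2$, the optimal error tends to zero more slowly than any power of $N$: it lies between $N^{-5/\log\log N}$ and $C(\log N)^{-c}$. The same bounds hold for the best linear encoder of dimension $N$, even one that sees the entire field. In particular, the entropy solution operator is weakly continuous but not H\"older continuous, and no scheme initialized with cell averages has an algebraic worst-case rate on bounded data. The lower bound comes from an explicit inverse cascade, in which nested shocks pass an unresolved perturbation to successively longer wavelengths.
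\end{abstract}

\section{Introduction}
\label{sec:intro}

A surrogate that reads a physical state through sensors should improve as sensors are added, and one would like to know how quickly. The Latent Twin Operator (LTO) of \citet{verma2026} gives an answer for an encode$\to$evolve$\to$decode architecture with a set-convolution (SetConv) encoder. For $N$ well-spread sensors in dimension $D$, its discretization error is $O(N^{-2/(3D)})$.

That analysis controls the forecast through the error of reconstructing the present state. It therefore needs a uniform $C^2$ bound, which its authors list as a limitation. The restriction matters for their Burgers benchmark, where the viscosity is $10^{-3}$ and solutions are close to shocks.

A state that is only known to be bounded cannot be reconstructed from finitely many readings. Forecasting it may still be possible. A genuinely nonlinear conservation law is a contraction in $L^1$, and it gives every bounded state a positive fractional regularity after any positive time \citep{lions1994}. One might therefore expect that unresolved detail is quickly forgotten, and that some algebraic rate survives with no smoothness assumption.

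We show that this expectation is correct in one dimension and false in all others. In two dimensions, an oscillation far below the sensor spacing can generate a longer wave before it disappears. A shock can then turn that wave into one that repeats the process. The perturbation climbs through arbitrarily many scales, at a cost in amplitude smaller than any power of the total scale ratio.

The paper makes three contributions:
\begin{itemize}
\item For $D\ge2$, we prove that no method has an algebraic worst-case forecast rate in the number of random sensors. No linear encoder has such a rate in its dimension either. Both results allow arbitrary latent dynamics and decoders.
\item We prove a logarithmic stability estimate in a weak norm. It shows that SetConv followed by exact evolution does converge, uniformly over bounded states, in every dimension.
\item For $D=1$, we determine the sharp rate $N^{-1/3}$, with an upper bound that does not depend on the viscosity.
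\end{itemize}

Section~\ref{sec:main} states the results and Section~\ref{sec:related} compares them with earlier work. Section~\ref{sec:cascade} describes the cascade, and Section~\ref{sec:discussion} discusses its scope. All proofs are in Appendix~\ref{app:proofs}.

\section{Forecasting Without Regularity}
\label{sec:main}

Let $\Omega=\T^D=\R^D/\mathbb Z^D$. We consider the $D$-dimensional Burgers equation \citep{serre2019},
\begin{equation}\label{eq:burgers}
\partial_tu+\sum_{i=1}^D\partial_{x_i}\Big(\frac{u^{i+1}}{i+1}\Big)=0,
\end{equation}
and write $S_t$ for its entropy solution operator \citep{kruzhkov1970}. Throughout, $\|\cdot\|$ is the $L^1$ norm divided by the volume of the domain. The map $S_t$ is a contraction in this norm, preserves pointwise bounds, and has finite speed of propagation. The admissible states are the Borel functions in
\[
\calK=\{u_0:\Omega\to[-1,1]\},
\]
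and the forecast time is $t=1$.

\begin{defn}[Optimal forecast errors]
Let $c_1,\dots,c_N$ be independent and uniform on $\Omega$. Define
\[
\calR_N=\inf_{\Psi}\sup_{u_0\in\calK}\EX\big\|\Psi\big((c_j,u_0(c_j))_{j\le N}\big)-S_1u_0\big\|,
\qquad
\calL_n=\inf_{e,d}\sup_{u_0\in\calK}\|d(e(u_0))-S_1u_0\|.
\]
Here $\Psi$ is any measurable, possibly randomized, forecasting rule. The encoder $e$ is any linear map from bounded functions to $\R^n$, and $d:\R^n\to L^1$ is arbitrary.
\end{defn}

The quantity $\calR_N$ limits every surrogate fed by random sensors. The quantity $\calL_n$ limits every surrogate whose first layer is linear in the state, since $d$ can absorb the rest of the network. For given context locations, this includes SetConv on a grid with $n$ nodes and the position-based attention encoder of \citet{verma2026}. It also includes Fourier coefficients and cell averages of the full field.

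\paragraph{SetConv forecasts.}
Let $\kappa_\ell$ be the Gaussian kernel of bandwidth $\ell$ on $\Omega$, normalized to have integral one. The raw and normalized SetConv fields are
\begin{equation}\label{eq:setconv}
\tilde u_0=\frac1N\sum_{j=1}^Nu_0(c_j)\kappa_\ell(\cdot-c_j),
\qquad
\hat u_0=\frac{\sum_ju_0(c_j)\kappa_\ell(\cdot-c_j)}{\sum_j\kappa_\ell(\cdot-c_j)}.
\end{equation}
Neither converges to $u_0$ uniformly over $\calK$, but their evolutions converge to $S_1u_0$.

\begin{thm}[One dimension]\label{thm:1d}
For $D=1$ there are absolute constants $c,C>0$ such that
\[
cN^{-1/3}\le\calR_N\le CN^{-1/3}.
\]
The upper bound is attained by $S_1\tilde u_0$ for any $0<\ell\le N^{-2/3}$. It holds with the same $C$ when $S_1$ is the solution operator of $u_t+uu_x=\nu u_{xx}$, for every $\nu>0$.
\end{thm}

\paragraph{Weak stability.}
Random sensors determine a bounded state accurately in the weak norm
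\[
\|v\|_{-1}=\sup\Big\{\int_\Omega v\zeta:\ \|\zeta\|_\infty\le1,\ \|\nabla\zeta\|_\infty\le1\Big\}.
\]
The sensitivity of the forecast to errors in this norm is measured by
\[
\varpi(\eta)=\sup\big\{\|S_1u_0-S_1v_0\|:\ u_0,v_0\in\calK,\ \|u_0-v_0\|_{-1}\le\eta\big\}.
\]

\begin{prop}[Logarithmic weak stability]\label{prop:weak}
For every $D\ge1$ there are $c,C>0$ such that $\varpi(\eta)\le C(\log(1/\eta))^{-c}$ for $0<\eta\le1/2$.
\end{prop}

\paragraph{Failure of algebraic rates.}
Our main theorem shows that the logarithm cannot be replaced by a power when $D\ge2$.

\begin{thm}[Two or more dimensions]\label{thm:main}
For every $D\ge2$ there are $c,C>0$ such that, for all sufficiently large $N$ and $n$,
\[
N^{-5/\log\log N}\le\calR_N\le C(\log N)^{-c},
\qquad
n^{-5/\log\log n}\le\calL_n\le C(\log n)^{-c}.
\]
The first upper bound is attained by $S_1\hat u_0$ with $\ell=N^{-1/(D+2)}$.
\end{thm}

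\begin{cor}[No H\"older stability]\label{cor:holder}
For $D\ge2$ and small $\eta$,
\[
\varpi(\eta)\ge\eta^{C/\log\log(1/\eta)}.
\]
For small $h$, every deterministic numerical method that uses only the averages of $u_0$ over the cells of a uniform mesh of width $h$ has error at least $h^{C/\log\log(1/h)}$ for some $u_0\in\calK$.
\end{cor}

\section{Related Work}
\label{sec:related}

The results draw on three lines of work: discretization error in operator learning, stability of conservation laws, and the transfer of oscillations between scales.

The LTO \citep{verma2026} combines the Latent Twin framework \citep{chung2025} with the encoder of \citet{gordon2020}. Its rate is algebraic and assumes smooth states, as does the rate of \citet{lanthaler2024} for Fourier Neural Operators. \citet{sakarvadia2025} and \citet{subedi2026} study failures caused by a change of resolution between training and testing. Our lower bounds apply even when the solution operator is known exactly. \citet{lanthaler2023} prove lower bounds for linear \emph{decoders} in problems with shocks, whereas $\calL_n$ restricts only the encoder.

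In one dimension, weak continuity of the solution operator goes back to \citet{lax1954}. Algebraic estimates in weak norms are also classical \citep{nessyahu1992}. The exponent in Theorem~\ref{thm:1d} is the one familiar from monotone estimation \citep{birge1989}, and our proof exploits the same convexity. In several dimensions, the standard algebraic rates for numerical schemes require bounded variation or fractional smoothness of the data \citep{kuznetsov1976,fjordholm2022}. For merely bounded data, qualitative weak continuity follows from the compactness theorem of \citet{lions1994} and the strong trace theorems of \citet{vasseur2001} and \citet{panov2005}. These are the closest results to ours. We know of no earlier work that decides whether the modulus of continuity is algebraic.

Long-lived oscillations in special directions are known from nonlinear geometric optics \citep{chen2006,junca2014}. The idea that errors can climb from unresolved scales is due to \citet{lorenz1969}. For Navier--Stokes, interactions that send high frequencies to low ones underlie the constructions of \citet{bourgain2008} and \citet{coiculescu2025}. We borrow from convex integration the use of a square-root amplitude to prescribe a mean flux \citep{delellis2013}. The new ingredient is a shock that changes the ambient state between stages. It makes iteration possible in a scalar, $L^1$-contractive equation.

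\section{The Inverse Cascade}
\label{sec:cascade}

It suffices to construct hard data for $D=2$, where the equation is
\begin{equation}\label{eq:2d}
u_t+(u^2/2)_x+(u^3/3)_y=0.
\end{equation}
If $u$ is an entropy solution, then so are
\begin{equation}\label{eq:sym}
j+u(t,\,x-jt,\,y-2jx+j^2t),\qquad u(t/T,x/T,y/T),\qquad R^{-1}u(t,Rx,R^2y).
\end{equation}
The first and third maps preserve periodicity when $j$ and $R\ge1$ are integers.

\subsection{One Stage}

The first symmetry shows that a small wave about the state $j$ steepens only at cubic order if it is a function of $y-2jx$. Such a wave is long-lived. If its amplitude is modulated, its mean quadratic flux generates a much longer wave. The longer wave has the wrong orientation to be long-lived about the same state, so on its own the process would stop there.

We continue it by placing the short wave on the upper plateau of a square wave. A shock absorbs the longer wave and stores it as a corrugation of the front. Once the square wave has decayed, the ambient state has dropped from $j$ to $j-1$. The corrugation leaves behind a wave with the long-lived orientation for this new state.

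The next lemma is the case $j=1$. Let $Q(x)$ be the $2$-periodic function equal to $1$ on $(-1,0)$ and $-1$ on $(0,1)$. For a sequence $\varsigma$ of signs, put
\[
\phi_\varsigma(s)=\varsigma_{\lfloor s\rfloor}\sin2\pi s,
\]
and write $\phi$ when all signs are $+1$. Sign sequences always have the period required by the torus.

\begin{lem}[One stage]\label{lem:stage}
There are absolute constants $c_0,C>0$ and a power of two $C_*$ with the following property. Consider a square torus whose side is an integer multiple of each of $2$, $\omega$ and $\lambda$. Let $g(x,y)=A(x,y)\phi(y/\omega)$, where $A$ is smooth, $|A|\le\alpha$, $|\nabla A|\le\alpha/\rho$ and $\rho\ge1$. Put $\beta=\sqrt{\alpha\omega}$, and suppose that $\tau>0$ satisfies
\begin{equation}\label{eq:E}
E:=\beta^2+\frac{\alpha^2}{\beta}+\frac{\beta^3}{\lambda}+\frac{\beta\lambda}{\omega}+\frac1\tau+\frac{\tau\alpha^3}{\omega}+\frac{\tau\alpha^2}{\rho}\le c_0\alpha .
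\end{equation}
Then there is a smooth $B(x,q)$ such that:
\begin{enumerate}
\item[(a)] $|B|\le C_*\beta$ and $|\nabla B|\le C_*\beta/\omega$;
\item[(b)] $B$ is supported in those strips $2i-\frac34\le x\le2i-\frac14$, $i\in\mathbb Z$, for which $A(2i,\cdot)\not\equiv0$;
\item[(c)] for all signs $\varsigma$, the function $w=B(x,y-2x)\,\phi_\varsigma((y-2x)/\lambda)$ satisfies
\[
\|S_\tau(Q+w)-S_\tau g\|\le CE .
\]
\end{enumerate}
\end{lem}

\subsection{Iteration}

In the frame of the state $1$, the perturbation $w$ has the same form as $g$. It can therefore be generated in turn from a still shorter wave. For a fixed number of stages and a small final amplitude $\delta$, each stage changes the wavelength by a factor of order $\delta$. It changes the amplitude by a factor that does not depend on $\delta$.

\begin{prop}[Cascade]\label{prop:cascade}
There is an absolute constant $C_0$ with the following property. Let $k\ge1$, let $M$ be the least power of two with $M\ge C_0k$, and let $\delta\le M^{-6\cdot3^k}$ be a power of two. Then there are a number $\lambda\le\delta^{k+1}$ with $1/\lambda\in\mathbb N$, a step function $U(x)$ with $|U|\le k$, and a smooth $A$ on $\T^2$ with $|A|\le1/8$, such that
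\[
\|S_1(U+w_\varsigma)-S_1U\|\ge\delta/2,
\qquad
w_\varsigma:=A\,\phi_\varsigma\big((y-2kx)/\lambda\big),
\]
for every $\varsigma\in\{\pm1\}^{1/\lambda}$.
\end{prop}

The freedom in the signs is what hides the perturbation. Random signs conceal it from sensors, and suitably chosen coefficients place it in the kernel of a given linear encoder.

\section{Discussion and Limitations}
\label{sec:discussion}

The obstruction does not come from the size of the set of forecasts. By the regularity estimate \eqref{eq:lpt} below, $n$ cell averages of $S_1u_0$ determine it to accuracy $O(n^{-\sigma/D})$. A latent space of polynomial size therefore exists, but neither a linear encoder nor random sensors can locate the right element of it efficiently.

Theorem~\ref{thm:main} rules out every algebraic rate but does not identify the exact one. It is a worst-case, asymptotic statement. The hard states are highly structured and the threshold for $N$ is very large, so the theorem does not predict errors on current benchmarks. It is consistent with the LTO bound, whose constant depends on a $C^2$ norm.

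For given $N$ or $n$, the hard states form an $L^1$-compact set, on which viscous solutions converge uniformly as $\nu\to0$. Hence no algebraic rate can hold uniformly in the viscosity when $D\ge2$. We make no claim for a fixed positive viscosity or for Navier--Stokes.

\section{Conclusion and Future Work}

For Burgers' equation, discretization invariance holds without any regularity of the state. The rate is $N^{-1/3}$ in one dimension and slower than every power in higher dimensions. An algebraic guarantee for $D\ge2$ must therefore restrict the states or change how they are observed.

It remains to close the gap in Theorem~\ref{thm:main}. It is also open whether adaptive or deliberately clustered sensors, processed nonlinearly, can restore an algebraic rate.

\subsection*{Reproducibility Statement}
The paper contains no experiments. The published results used in the proofs are stated where they are needed.

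\subsection*{AI Use Statement}
The results, proofs and text were produced by an AI system. They have not been formally verified.

\begin{thebibliography}{99}\small
\bibitem[Birg\'e(1989)]{birge1989} L.~Birg\'e. The Grenander estimator: a nonasymptotic approach. \emph{Ann. Statist.} 17, 1989.
\bibitem[Bouchut and Perthame(1998)]{bouchut1998} F.~Bouchut and B.~Perthame. Kru\v{z}kov's estimates for scalar conservation laws revisited. \emph{Trans. Amer. Math. Soc.} 350, 1998.
\bibitem[Bourgain and Pavlovi\'c(2008)]{bourgain2008} J.~Bourgain and N.~Pavlovi\'c. Ill-posedness of the Navier--Stokes equations in a critical space in 3D. \emph{J. Funct. Anal.} 255, 2008.
\bibitem[Chen et~al.(2006)]{chen2006} G.-Q.~Chen, S.~Junca, and M.~Rascle. Validity of nonlinear geometric optics for entropy solutions of multidimensional scalar conservation laws. \emph{J. Differential Equations} 222, 2006.
\bibitem[Chung et~al.(2025)]{chung2025} M.~Chung, D.~Verma, M.~Collins, A.~N.~Subrahmanya, V.~K.~Sastry, and V.~Rao. Latent Twins. arXiv:2509.20615, 2025.
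\bibitem[Coiculescu and Palasek(2025)]{coiculescu2025} M.~P.~Coiculescu and S.~Palasek. Non-uniqueness of smooth solutions of the Navier--Stokes equations from critical data. arXiv:2503.14699, 2025.
\bibitem[De~Lellis and Sz\'ekelyhidi(2013)]{delellis2013} C.~De~Lellis and L.~Sz\'ekelyhidi. Dissipative continuous Euler flows. \emph{Invent. Math.} 193, 2013.
\bibitem[Fjordholm and Lye(2022)]{fjordholm2022} U.~S.~Fjordholm and K.~O.~Lye. Convergence rates of monotone schemes for conservation laws for data with unbounded total variation. \emph{J. Sci. Comput.} 91, 2022.
\bibitem[Gordon et~al.(2020)]{gordon2020} J.~Gordon, W.~P.~Bruinsma, A.~Y.~K.~Foong, J.~Requeima, Y.~Dubois, and R.~E.~Turner. Convolutional conditional neural processes. \emph{ICLR}, 2020.
\bibitem[Junca(2014)]{junca2014} S.~Junca. High frequency waves and the maximal smoothing effect for nonlinear scalar conservation laws. \emph{SIAM J. Math. Anal.} 46, 2014.
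\bibitem[Kruzhkov(1970)]{kruzhkov1970} S.~N.~Kruzhkov. First order quasilinear equations in several independent variables. \emph{Math. USSR Sb.} 10, 1970.
\bibitem[Kuznetsov(1976)]{kuznetsov1976} N.~N.~Kuznetsov. Accuracy of some approximate methods for computing the weak solutions of a first-order quasi-linear equation. \emph{USSR Comput. Math. Math. Phys.} 16, 1976.
\bibitem[Lanthaler et~al.(2023)]{lanthaler2023} S.~Lanthaler, R.~Molinaro, P.~Hadorn, and S.~Mishra. Nonlinear reconstruction for operator learning of PDEs with discontinuities. \emph{ICLR}, 2023.
\bibitem[Lanthaler et~al.(2024)]{lanthaler2024} S.~Lanthaler, A.~M.~Stuart, and M.~Trautner. Discretization error of Fourier neural operators. arXiv:2405.02221, 2024.
\bibitem[Lax(1954)]{lax1954} P.~D.~Lax. Weak solutions of nonlinear hyperbolic equations and their numerical computation. \emph{Comm. Pure Appl. Math.} 7, 1954.
\bibitem[Lions et~al.(1994)]{lions1994} P.-L.~Lions, B.~Perthame, and E.~Tadmor. A kinetic formulation of multidimensional scalar conservation laws and related equations. \emph{J. Amer. Math. Soc.} 7, 1994.
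\bibitem[Lorenz(1969)]{lorenz1969} E.~N.~Lorenz. The predictability of a flow which possesses many scales of motion. \emph{Tellus} 21, 1969.
\bibitem[Nessyahu and Tadmor(1992)]{nessyahu1992} H.~Nessyahu and E.~Tadmor. The convergence rate of approximate solutions for nonlinear scalar conservation laws. \emph{SIAM J. Numer. Anal.} 29, 1992.
\bibitem[Panov(2005)]{panov2005} E.~Yu.~Panov. Existence of strong traces for generalized solutions of multidimensional scalar conservation laws. \emph{J. Hyperbolic Differ. Equ.} 2, 2005.
\bibitem[Sakarvadia et~al.(2025)]{sakarvadia2025} M.~Sakarvadia, K.~Hegazy, A.~Totounferoush, K.~Chard, Y.~Yang, I.~Foster, and M.~W.~Mahoney. The false promise of zero-shot super-resolution in machine-learned operators. arXiv:2510.06646, 2025.
\bibitem[Serre and Silvestre(2019)]{serre2019} D.~Serre and L.~Silvestre. Multi-dimensional Burgers equation with unbounded initial data: well-posedness and dispersive estimates. \emph{Arch. Ration. Mech. Anal.} 234, 2019.
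\bibitem[Subedi and Tewari(2026)]{subedi2026} U.~Subedi and A.~Tewari. Is zero-shot super-resolution possible in operator learning? arXiv:2606.00296, 2026.
\bibitem[Tsybakov(2009)]{tsybakov2009} A.~B.~Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem[Vasseur(2001)]{vasseur2001} A.~Vasseur. Strong traces for solutions of multidimensional scalar conservation laws. \emph{Arch. Ration. Mech. Anal.} 160, 2001.
\bibitem[Verma et~al.(2026)]{verma2026} D.~Verma, R.~Chen, and M.~Chung. Latent Twin Operator. arXiv:2609.35531, 2026.
\end{thebibliography}

\appendix
\section{Appendix}
\subsection{Deferred Proofs}
\label{app:proofs}

We begin with a standard form of Kruzhkov's estimate for approximate solutions of \eqref{eq:2d}.

\begin{lem}[Approximate solutions]\label{lem:approx}
Let $v$ be bounded on $[t_0,t_1]\times\Omega$, where $\Omega$ is a square torus, and continuous in $t$ with values in $L^1$. For $t>t_0$, suppose that $v$ is locally Lipschitz on each side of finitely many disjoint $C^1$ fronts $x=X(t,y)$. Suppose that the left and right traces on each front satisfy
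\begin{equation}\label{eq:adm}
v_L>v_R,\qquad 2|X_y|\max(|v_L|,|v_R|)\le1 .
\end{equation}
Define the residual off the fronts and the defect on them by
\[
\mathfrak r=v_t+vv_x+v^2v_y,\qquad
\mathfrak d=X_t+\frac{v_L^2+v_Lv_R+v_R^2}{3}X_y-\frac{v_L+v_R}{2}.
\]
Then
\[
\|v(t_1)-S_{t_1-t_0}v(t_0)\|\le\frac1{|\Omega|}\Big(\iiint|\mathfrak r|\,dx\,dy\,dt+\sum_{\rm fronts}\iint|\mathfrak d|\,(v_L-v_R)\,dy\,dt\Big).
\]
\end{lem}

\paragraph{Proof of Lemma~\ref{lem:approx} (Approximate solutions).}
The flux across a front is $F(z)=z^2/2-X_yz^3/3$, which is convex on $[v_R,v_L]$ by \eqref{eq:adm}. If $\mathfrak d=0$, the jump is therefore an admissible shock, and it produces a nonpositive amount of each entropy $|v-z|$. The production is affine in $X_t$, with slope at most $v_L-v_R$ in absolute value. In general it is thus at most $|\mathfrak d|(v_L-v_R)$. Off the fronts it is at most $|\mathfrak r|$.

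So $v$ satisfies all Kruzhkov inequalities up to one error measure that does not depend on $z$. Doubling of variables then bounds its $L^1$ distance from the entropy solution by the mass of that measure \citep{kruzhkov1970,bouchut1998}. \qed

\paragraph{Proof of Lemma~\ref{lem:stage} (One stage).}
All implicit constants are absolute, and $c_0$ is chosen small. Since $\alpha/\beta=\beta/\omega$, condition \eqref{eq:E} gives
\begin{equation}\label{eq:small}
\alpha\le c_0\beta\le c_0^2\omega\le c_0^3,\quad \lambda\le\omega,\quad\beta\lambda\le\alpha,\quad\tau\alpha\ge1,\quad\frac{\tau\alpha^2}{\omega}+\frac{\tau\alpha}{\rho}\le c_0 .
\end{equation}
Also $\alpha\beta/\omega=\alpha^2/\beta\le E$. Write $g_i(y)=g(2i,y)$, so that $|g_i|\le\alpha$ and $|g_i'|\lesssim\alpha/\omega$. We construct an approximate solution that leads from $Q+w$ to $g$.

\emph{Step 1: the incoming wave.} Fix a smooth $\chi$ supported in $(-\frac34,-\frac14)$ with $\int_0^1s\chi(-s)^2ds=6$. Let
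\[
\Phi_\varsigma(s)=\varsigma_{\lfloor s\rfloor}\frac{1-\cos2\pi s}{2\pi}.
\]
This is a $C^1$ primitive of $\phi_\varsigma$, bounded by $1/\pi$. Write $\Phi$ when all signs are $+1$. For the shock at $x=2i$, introduce
\[
p=x-2i-t,\qquad q=y-2x+t,\qquad\theta=y-\tfrac23(x-2i)-\tfrac13t+\tfrac23 .
\]
Then $\theta=q+\frac43p+\text{const}$. Set
\[
B=\chi(p)\sqrt{\omega\big(\alpha-A(2i,\theta)\Phi(\theta/\omega)\big)},
\]
except that $B=0$ if $A(2i,\cdot)\equiv0$. The radicand lies between $\beta^2/2$ and $3\beta^2/2$. Assembling these functions over $i$ at $t=0$ gives (a) and (b). Define
\[
\bar w=\tfrac t3\chi(p)^2g_i(\theta),\qquad
w_i=B\,\phi_\varsigma(q/\lambda)+2\bar w\sin^2(2\pi q/\lambda).
\]
For $t\le1$ we have $|\bar w|\lesssim\alpha$, $|\nabla\bar w|\lesssim\alpha/\omega$, $|w_i|\lesssim\beta$ and $|\nabla w_i|\lesssim\beta/\lambda$.

In the coordinates $(t,p,q)$, the residual of $1+w_i$ is
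\[
\partial_tw_i+w_i\partial_pw_i+w_i^2\partial_qw_i .
\]
Differentiating $B^2$ gives $B\,\partial_pB=-\frac23\chi^2g_i(\theta)+O(\beta^2)$. The term $B\,\partial_pB\,\sin^2(2\pi q/\lambda)$ of $w_i\partial_pw_i$ therefore cancels $\partial_tw_i$ up to $O(\beta^2)$. The other terms of $w_i\partial_pw_i$ are $O(\alpha\beta/\omega)$, and $w_i^2\partial_qw_i=O(\beta^3/\lambda)$. The residual is thus $O(E)$.

\emph{Step 2: the front.} Return to the coordinates $(t,x,y)$ and put $\Lambda=\partial_t+\frac13\partial_y$. Then $\Lambda\theta=0$ and $\Lambda q=\frac43$. The slow part of the wave accumulates on the front, through
\[
\zeta(t,y)=\frac16\Big(\int_0^ts\chi(-s)^2ds\Big)\,g_i\big(y-\tfrac t3+\tfrac23\big),
\qquad \Lambda\zeta=\tfrac12\bar w(t,2i,y).
\]
The fast part is integrated by
\[
Y(t,x,y)=\lambda\Big(B\,\Phi_\varsigma(q/\lambda)-\frac{\bar w}{4\pi}\sin(4\pi q/\lambda)\Big).
\]
This $C^1$ function satisfies
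\[
|Y|\lesssim\beta\lambda,\qquad|\nabla Y|\lesssim\beta,\qquad\Lambda Y=\tfrac43(w_i-\bar w)+O(\beta\lambda/\omega).
\]
Define the front by
\[
X_i(t,y)=2i+\zeta+\tfrac38Y(t,2i+\zeta,y).
\]
Then $|X_i-2i|\lesssim\alpha$ and $|\partial_yX_i|\lesssim\alpha/\omega+\beta$. By the chain rule,
\[
\Lambda X_i=\tfrac12\bar w(t,2i,y)+\tfrac12(w_i-\bar w)(t,2i+\zeta,y)+O(\beta\lambda/\omega+\alpha\beta).
\]
The two values of $\bar w$ differ by $O(\alpha^2/\omega)$. Moving the argument of $w_i$ from $2i+\zeta$ to $X_i$ changes it by $O(\beta\lambda\cdot\beta/\lambda)=O(\beta^2)$. Hence
\begin{equation}\label{eq:front}
\Lambda X_i=\tfrac12w_i(t,X_i,y)+O(E).
\end{equation}
By the support of $\chi$, we have $X_i(0,y)=2i$. For $t\ge7/8$, both $Y$ and $w_i$ vanish on and to the left of the front, and $X_i=2i+g_i(y-\frac t3+\frac23)$.

\emph{Step 3: times $0\le t\le1$.} Let $\clip$ denote truncation to $[-1,1]$, and set
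\[
v=\clip\Big(\frac{x-2i+1}{t}\Big)+w_i\qquad\text{for }X_{i-1}<x<X_i .
\]
Then $v(0)=Q+w$. The first term is an exact rarefaction wave and equals $1$ on the support of $w_i$. Step~1 therefore gives $\mathfrak r=O(E)$. Condition \eqref{eq:adm} holds by \eqref{eq:small}.

For $t\le1-C\alpha$, the traces are $v_L=1+w_i$ and $v_R=-1$. By \eqref{eq:front},
\[
\mathfrak d=\Lambda X_i-\tfrac12w_i+\tfrac13(w_i+w_i^2)\,\partial_yX_i=O(E)+O(\alpha\beta/\omega+\beta^2)=O(E).
\]
In the remaining time interval, of length $O(\alpha)$, we have $\Lambda X_i=0$ and the traces are $\pm1+O(\alpha)$. There $\mathfrak d=O(\alpha)$, which contributes $O(\alpha^2)$. There is one front per interval of length $2$ in $x$, so Lemma~\ref{lem:approx} gives
\[
\|v(1)-S_1(Q+w)\|\lesssim E.
\]

\emph{Step 4: times $1\le t\le\tau$.} Put $\mu_i=g_i(y+\frac1{3t})$, and now take
\[
X_i=2i+t\mu_i,\qquad v^*=\frac{x-2i+1}{t}\quad\text{for }X_{i-1}<x<X_i .
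\]
At $t=1$ these fronts agree with the previous ones. The functions $v^*(1)$ and $v(1)$ differ only through the truncation, so $\|v^*(1)-v(1)\|\lesssim\alpha^2$. The fronts remain ordered because $X_i-X_{i-1}\ge2-2\tau\alpha/\rho>0$.

The residual vanishes, and the traces are $v_L=\mu_i+1/t$ and $v_R=\mu_i-1/t$. Condition \eqref{eq:adm} follows from \eqref{eq:small}, since
\[
|\partial_yX_i|\,(|\mu_i|+1/t)\lesssim\tau\alpha^2/\omega+\alpha/\omega .
\]
The defect is
\[
\mathfrak d=\Big(\mu_i-\frac{g_i'}{3t}\Big)+\Big(\mu_i^2+\frac1{3t^2}\Big)t\,g_i'-\mu_i=t\mu_i^2g_i' .
\]
The jump is $2/t$, so Lemma~\ref{lem:approx} gives $\|v^*(\tau)-S_{\tau-1}v^*(1)\|\lesssim\tau\alpha^3/\omega\le E$.

\emph{Step 5: conclusion.} At time $\tau$, a point between $X_{i-1}$ and $X_i$ satisfies $|x-2i|\le2+\tau\alpha\le3\tau\alpha$. At such a point $\mu_{i-1}-1/\tau\le v^*\le\mu_i+1/\tau$. The derivative bounds on $g$ give
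\[
|v^*(\tau)-g|\lesssim\frac1\tau+\frac{\tau\alpha^2}{\rho}+\frac{\alpha}{\omega\tau}\lesssim E .
\]
Finally, Lemma~\ref{lem:approx} applied to the time-independent function $g$ gives
\[
\|S_\tau g-g\|\lesssim\tau(\alpha^2/\rho+\alpha^3/\omega)\le E .
\]
Adding these estimates and using contraction proves (c). \qed

\paragraph{Proof of Proposition~\ref{prop:cascade} (Cascade).}
Let $M_j=M^{3^j-1}$, so that $M_0=1$ and $M_{j+1}=M^2M_j^3$. With $T_0=1$, define
\[
\alpha_j=\delta M_j,\qquad\omega_j=\frac{\alpha_{j+1}^2}{C_*^2\alpha_j},\qquad T_{j+1}=\frac{\delta\,T_j}{M^2M_j},\qquad\lambda_j=\omega_jT_{j+1},\qquad\tau=\frac M\delta .
\]
All these numbers are powers of two. The assumption on $\delta$ gives $\alpha_k\le1/8$ and $\omega_k\le1$, and hence $\lambda_k\le\delta^{k+1}$.

For $0\le j\le k$ we construct a closed set $P_j\subset\T$, a step function $U_j(x)$ and a smooth function $A_j(x,q)$ such that:
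\begin{itemize}
\item $|U_j|\le j$, and $U_j=j$ at all points at distance less than $T_j/4$ from $P_j$;
\item $A_j$ is supported in $P_j\times\T$, $|A_j|\le\alpha_j$, and $|\nabla A_j|\le\alpha_j/\lambda_{j-1}$ when $j\ge1$.
\end{itemize}
We put
\[
W_j=A_j(x,y-2jx)\,\phi\big((y-2jx)/\lambda_j\big),
\]
with $\phi_\varsigma$ in place of $\phi$ when $j=k$. We start from $P_0=\T$, $U_0=0$ and $A_0=\delta$.

\emph{The inductive step.} Let $j<k$ and $T=T_{j+1}$. Use \eqref{eq:sym} to move the state $j$ to $0$ and to measure space and time in units of $T$. Then $W_j$ has the form of $g$ in Lemma~\ref{lem:stage}, with
\[
\alpha=\alpha_j,\qquad\omega=\omega_j,\qquad\rho=M^2M_j^2/C_*^2 .
\]
This $\rho$ is admissible because $A_0$ is constant and, for $j\ge1$, $\lambda_{j-1}/T=M^2M_j^3/(C_*^2M_{j-1})\ge\rho$. We have $\beta=\delta M_{j+1}/C_*$, and we take $\lambda=\lambda_{j+1}/T=\delta^2M^2M_{j+1}^4/C_*^2$. Up to absolute constants, the seven terms of $E/\delta$ are
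\[
\delta M_{j+1}^2,\quad\frac{M_j^2}{M_{j+1}},\quad\frac1{M^2M_{j+1}},\quad\delta M^2M_jM_{j+1}^3,\quad\frac1M,\quad\frac{MM_j^4}{M_{j+1}^2},\quad\frac1M .
\]
Each is at most $1/M$. Thus $E\lesssim\delta/M$, and the lemma applies if $C_0$ is large.

Define $A_{j+1}(x,q)=B(x/T,q/T)$ and
\[
P_{j+1}=\bigcup_{i:\,2iT\in P_j}\big[(2i-\tfrac34)T,(2i-\tfrac14)T\big].
\]
Let $P_j^+$ be the union of the cells $[(2i-1)T,(2i+1)T]$ whose centers are within $T_j/8$ of $P_j$. Put
\[
Q_T=Q(x/T),\qquad Q_T^+=Q_T\mathbf 1_{P_j^+},\qquad U_{j+1}=U_j+Q_T^+ .
\]
The inductive properties follow from (a), (b) and the definition of $Q$.

\emph{The error of one step.} Let $s=\tau T$, so that $s\le T_j/M\le1$. We claim that
\begin{equation}\label{eq:step}
\|S_s(U_{j+1}+W_{j+1})-S_s(U_j+W_j)\|+\|S_sU_{j+1}-S_sU_j\|\lesssim\delta/M .
\end{equation}
Work in the frame where the state $j$ is $0$. All speeds in the $x$-direction are then at most $2k+2$. For large $C_0$, a domain of dependence at time $s$ has width less than $T_j/16$ in $x$. If $f_1$ and $f_2$ have $x$-supports at least $T_j/16$ apart, each such domain meets at most one of them. For the data used below, this gives
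\begin{equation}\label{eq:local}
S_s(V+f_1+f_2)-S_s(V+f_1)=S_s(V+f_2)-S_sV .
\end{equation}
In this frame, $U_j$ vanishes within $T_j/16$ of $P_j^+$, which contains the $x$-supports of $Q_T^+$, $W_j$ and $W_{j+1}$. By \eqref{eq:local} with $V=0$, the two differences in \eqref{eq:step} equal
\[
S_s(Q_T^++W_{j+1})-S_sW_j\qquad\text{and}\qquad S_sQ_T^+ .
\]
The supports of $Q_T-Q_T^+$ and $W_{j+1}$ are also $T_j/16$ apart. A second use of \eqref{eq:local} gives
\[
S_s(Q_T^++W_{j+1})=S_s(Q_T+W_{j+1})-S_sQ_T+S_sQ_T^+ .
\]
The sawtooth $S_sQ_T$ is bounded by $T/s=\delta/M$. It vanishes at cell endpoints for all positive times, so $S_sQ_T^+=\mathbf 1_{P_j^+}S_sQ_T$. Now \eqref{eq:step} follows from Lemma~\ref{lem:stage}(c).

\emph{Summing the steps.} By contraction, \eqref{eq:step} holds with $S_1$ in place of $S_s$. The wave $W_0=\delta\sin(2\pi y/\lambda_0)$ has norm $2\delta/\pi$, and $\lambda_0=\delta^2M^2/C_*^2$. Lemma~\ref{lem:approx} gives $\|S_1W_0-W_0\|\lesssim\delta^3/\lambda_0\lesssim\delta/M^2$. Summing over $j$, we obtain
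\[
\|S_1(U_k+W_k)-S_1U_k\|\ge\frac{2\delta}{\pi}-\frac{Ck\delta}{M}\ge\frac\delta2
\]
for large $C_0$. Neither $U_k$ nor $A_k$ depends on $\varsigma$, so the proposition holds with $U=U_k$, $A=A_k(x,y-2kx)$ and $\lambda=\lambda_k$. \qed

\paragraph{Proof of Proposition~\ref{prop:weak} (Logarithmic weak stability).}
Let $u(t)=S_tu_0$ and $a(\xi)=(\xi,\dots,\xi^D)$. We use two results of \citet{lions1994}.

First, the function $f=\mathbf 1_{0<\xi<u}-\mathbf 1_{u<\xi<0}$ satisfies
\[
\partial_tf+a(\xi)\cdot\nabla_xf=\partial_\xi\mathfrak m,
\]
where $\mathfrak m\ge0$ is a measure supported in $|\xi|\le1$ with total mass at most $1/2$.

Second, the flux is nondegenerate. Indeed, for unit vectors $(b_0,b)$, the set of $|\xi|\le1$ with $|b_0+b\cdot a(\xi)|\le\epsilon$ has measure $O(\epsilon^{1/D})$. Entropy solutions bounded by $1$ are therefore uniformly bounded in $W^{\sigma,1}_{\rm loc}((0,\infty)\times\R^D)$ for some $\sigma=\sigma(D)\in(0,1)$. This implies
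\begin{equation}\label{eq:lpt}
\|u(t,\cdot+z)-u(t)\|\le C(|z|/t)^\sigma,\qquad0<t\le1 .
\end{equation}
To see this, rescale space and time by $t$ and cover the torus by balls. This gives the bound on average over times in $(t/2,t)$, and the left side is nonincreasing in time by contraction.

Fix an integer $K\ge2$ and a time $t\le K^{-2}$, and put $t'=K^2t$. Let $\mathcal D$ be the mass of $\mathfrak m$ between times $t$ and $t'$, and set
\[
F(x,\xi)=f(t',x,\xi)-f\big(t,x-(t'-t)a(\xi),\xi\big).
\]
Testing the kinetic equation along free characteristics gives
\[
|\langle F,\zeta\rangle|\le C\mathcal D\big(\|\partial_\xi\zeta\|_\infty+t'\|\nabla_x\zeta\|_\infty\big).
\]
Mollify $F$ at scale $t/K$ in $x$ and $K^{-3}$ in $\xi$. By the last bound, the result has $L^1$ norm at most $CK^3\mathcal D$. The mollification changes $F$ by $O(K^{-\sigma})$ in $L^1$. This follows from \eqref{eq:lpt}, because $f$ has variation at most $2$ in $\xi$, and a shift of $K^{-3}$ in $\xi$ moves $(t'-t)a(\xi)$ by $O(t/K)$. Thus
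\[
\|F\|_{L^1}\le C(K^{-\sigma}+K^3\mathcal D).
\]
Free transport preserves $L^1$ norms and commutes with translations. Also, the $L^1$ distance between two states equals the $L^1$ distance between their kinetic functions. So, for $|z|\le Kt$,
\[
\|u(t,\cdot+z)-u(t)\|\le\|u(t',\cdot+z)-u(t')\|+2\|F\|_{L^1}\le C(K^{-\sigma}+K^3\mathcal D).
\]
Let $\varphi$ be a spatial mollifier of radius $Kt$. Equation \eqref{eq:burgers} gives $\|\varphi*(u(t)-u_0)\|\le C/K$. Hence
\begin{equation}\label{eq:quiet}
\|u(t)-\varphi*u_0\|\le C(K^{-\sigma}+K^3\mathcal D).
\end{equation}

Now suppose $\|u_0-v_0\|_{-1}\le\eta$. The intervals $(t,K^2t)$ with $t=K^{-2i}$, $1\le i\le K^4$, are disjoint. On one of them, both solutions have $\mathcal D\le K^{-4}$. For that $t$, we have $\|\varphi*(u_0-v_0)\|\le C\eta/(Kt)$. Contraction and \eqref{eq:quiet} give
\[
\|S_1u_0-S_1v_0\|\le CK^{-\sigma}+C\eta K^{2K^4}.
\]
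For small $\eta$, take $K=\lfloor(\log(1/\eta))^{1/5}\rfloor$. The last term is then $O(\eta^{1/2})$, and the claim follows with $c=\sigma/5$. \qed

\medskip
Weak stability lets us hide the value of a state behind microstructure. In the \emph{one-bit model}, the sensors return conditionally independent values in $\{\pm1\}$ with means $v(c_1),\dots,v(c_N)$.

\begin{lem}[Reduction to one-bit readings]\label{lem:bit}
For every finitely supported prior on $v\in\calK$, the Bayes risk of estimating $S_1v$ in the one-bit model is at most $\calR_N$.
\end{lem}

\paragraph{Proof of Lemma~\ref{lem:bit} (Reduction to one-bit readings).}
Partition $\Omega$ into dyadic cubes of side $h$. Let $v_h$ equal $\pm1$ on each cube, independently, with mean equal to the average of $v$ on that cube. Averaging over cubes of side about $\sqrt h$ shows that $\EX\|v_h-v\|_{-1}\to0$ as $h\to0$. By Proposition~\ref{prop:weak}, $\EX\|S_1v_h-S_1v\|\to0$.

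The sensors lie in distinct cubes with probability tending to one, and the cube averages converge to $v$ in $L^1$. The law of the exact observations of $v_h$ therefore converges in total variation to the one-bit law for $v$. Forecasts may be truncated to $[-1,1]$, so the loss is bounded. Apply any forecasting rule to $v_h\in\calK$, average over the prior, and let $h\to0$. \qed

\paragraph{Proof of Theorem~\ref{thm:main} (Two or more dimensions).}
\emph{Upper bounds.} Let $\Pi_h$ replace a function by its averages on cubes of side $h$. Then $\Pi_hu_0\in\calK$ and $\|u_0-\Pi_hu_0\|_{-1}\le\sqrt D\,h$. Decoding by $S_1\Pi_hu_0$ gives
\begin{equation}\label{eq:cells}
\calL_{h^{-D}}\le\varpi(\sqrt D\,h),
\end{equation}
and Proposition~\ref{prop:weak} bounds $\calL_n$.

For sensors, let $\tilde1$ be the raw field in \eqref{eq:setconv} for the constant state $1$. Since $|\hat u_0|\le1$,
\[
|\hat u_0-\kappa_\ell*u_0|\le|\tilde u_0-\kappa_\ell*u_0|+|\tilde1-1| .
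\]
Both terms have second moment $O(1/(N\ell^D))$. Thus
\[
\EX\|\hat u_0-u_0\|_{-1}\le C\big(\ell+(N\ell^D)^{-1/2}\big)\le CN^{-1/(D+2)}.
\]
Markov's inequality at level $N^{-1/(2D+4)}$ and Proposition~\ref{prop:weak} now bound $\calR_N$.

\emph{Choice of hard data.} We use states that depend only on $(x_1,x_2)=(x,y)$, and treat $\calR_N$ and $\calL_N$ together. Let $k=\lfloor\frac12\log\log N\rfloor$, and let $\delta$ be the largest power of two not exceeding $N^{-2/k}$. Since $3^k\le(\log N)^{0.55}$, Proposition~\ref{prop:cascade} applies for large $N$. It gives $\lambda\le\delta/N^2$.

Let $R=k+1$ and $\mathsf Pv=R^{-1}v(Rx,R^2y)$. This linear map commutes with $S_1$ by \eqref{eq:sym} and divides norms by $R$. It sends $U+w_\varsigma$ into $\calK$ for every $\varsigma\in[-1,1]^{1/\lambda}$.

\emph{Linear encoders.} Let $e$ take values in $\R^N$. The polytope
\[
\{\varsigma\in[-1,1]^{1/\lambda}:\ e(\mathsf Pw_\varsigma)=0\}
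\]
contains $0$, so it has a vertex $\varsigma$. At most $N$ coordinates of a vertex differ from $\pm1$. Each coordinate controls a set of measure $\lambda$, so rounding these coordinates changes $w_\varsigma$ by at most $N\lambda/8\le\delta/8$ in norm. By Proposition~\ref{prop:cascade} and contraction, the states $\mathsf PU$ and $\mathsf P(U+w_\varsigma)$ have solutions at distance at least $3\delta/(8R)$ at time $1$. They have the same code, so $\calL_N\ge\delta/(16R)$.

\emph{Random sensors.} In the one-bit model, give probability $1/2$ to $\mathsf PU$ and probability $1/2$ to $\mathsf P(U+w_\varsigma)$ with independent uniform signs. Each reading depends on one sign, whose index is uniform among $1/\lambda$ values. With probability at least $1-N^2\lambda\ge1/2$, the $N$ indices are distinct. In that case, averaging over the signs shows that the readings are independent with means $\mathsf PU(c_j)$ under both hypotheses. Every test therefore has average error probability at least $1/4$.

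A forecast with error below $\delta/(4R)$ identifies the hypothesis through its distance from $S_1\mathsf PU$. Lemma~\ref{lem:bit} then gives $\calR_N\ge\delta/(16R)$. Finally, for large $N$,
\[
\frac{\delta}{16R}\ge\frac{N^{-2/k}}{32(k+1)}\ge N^{-5/\log\log N}.
\]
This proves both lower bounds. \qed

\paragraph{Proof of Corollary~\ref{cor:holder} (No H\"older stability).}
The first claim follows from \eqref{eq:cells} with $h=1/\lceil\sqrt D/\eta\rceil$ and the lower bound on $\calL_n$. The second holds because cell averaging is a linear encoder of dimension $h^{-D}$. \qed

\paragraph{Proof of Theorem~\ref{thm:1d} (One dimension).}
Let $r=1/\lceil N^{1/3}\rceil$, so that $1/8\le Nr^3\le1$ and $Nr\ge1$.

\emph{Sampling error.} Let $Z$ be a primitive on $\R$ of $\tilde u_0-u_0$. For $I=[b,b+r]$, put $Z_I=\sup_{y\in I}|Z(y)-Z(b)|$. We claim that
\begin{equation}\label{eq:mgf}
\EX e^{2Z_I/r^2}\le C .
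\end{equation}
First replace $\kappa_\ell$ by a point mass. Symmetrization and L\'evy's maximal inequality bound the left side by $4\EX\exp(8n_I/(N^2r^4))$, where $n_I\sim{\rm Bin}(N,r)$ counts the sensors in $I$. This is bounded because $8/(N^2r^4)\le64/(Nr)$. Convolution with $\kappa_\ell$ averages translates of the centered process, which preserves the bound by Jensen's inequality. It also adds a bias $O(\ell)=O(r^2)$ to $Z_I$. This proves \eqref{eq:mgf}.

Let $H$ be $Z$ minus its piecewise linear interpolant on $r\mathbb Z$. Then $H$ is periodic, $|H|\le2Z_I$ on each grid interval $I$, and $\EX\|\tilde u_0-u_0-H'\|\le Cr$. By contraction, it remains to compare the evolutions of $u_0+H'$ and $u_0$.

\emph{Propagation.} Let $\nu>0$ and $V'=u_0$. The Cole--Hopf formula gives $S_1u_0=x-G'(x)$, where
\[
G(x)=2\nu\log\int_\R\exp\Big(\frac{xy-y^2/2-V(y)}{2\nu}\Big)dy .
\]
The function $G$ is convex and $G'(x+1)=G'(x)+1$. Let $\pi_x$ be the probability measure proportional to the integrand. Replacing $V$ by $V+H$ changes $G$ by the periodic function
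\[
\psi(x)=2\nu\log\int e^{-H/2\nu}d\pi_x .
\]
Convexity of $G$ and $G+\psi$ gives $\|\psi''\|\le2$. Hence the difference of the two evolutions satisfies $\|\psi'\|\le2\|\psi\|/r+2r$. It suffices to show $\EX\|\psi\|\le Cr^2$. By Jensen's inequality,
\[
|\psi(x)|\le2\nu\log\int e^{|H|/2\nu}d\pi_x .
\]
If $2\nu\ge r^2$, the right side is at most $r^2\log\int e^{|H|/r^2}d\pi_x$. Its expectation is $O(r^2)$ by \eqref{eq:mgf}, since $\pi_x$ is deterministic.

If $2\nu<r^2$, let $J_x=\sup_y\big(|H(y)|-r|y-G'(x)|\big)$. Summing \eqref{eq:mgf} over grid intervals, with geometrically decaying weights, gives $\EX e^{J_x/r^2}\le C$. Moreover,
\begin{align*}
|\psi(x)|&\le J_x+2\nu\log2+\max_\pm\big[G(x\pm r)-G(x)\mp rG'(x)\big]\\
&\le J_x+r^2+r\big(G'(x+r)-G'(x-r)\big).
\end{align*}
The last term integrates to $2r^2$ over a period. So $\EX\|\psi\|\le Cr^2$ in both cases, uniformly in $\nu$. The inviscid bound follows by letting $\nu\to0$ and using Fatou's lemma.

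\emph{Lower bound.} For a small constant $\gamma$, take $v_\varsigma=\gamma r\,\phi_\varsigma(x/r)$ with independent uniform signs. Flipping one sign changes $v_\varsigma$ on a single interval, by $4\gamma r^2/\pi$ in norm. The corresponding one-bit laws have Kullback--Leibler divergence $O(N\gamma^2r^3)=O(\gamma^2)$. For small $\gamma$, every estimator therefore misidentifies each sign with probability at least $1/4$. As in Assouad's lemma \citep{tsybakov2009}, summing over the intervals gives a Bayes risk of at least $c\gamma r$ for estimating $v_\varsigma$, with $c$ absolute.

By Lemma~\ref{lem:approx}, $\|S_1v_\varsigma-v_\varsigma\|\le2\pi\gamma^2r$. For small enough $\gamma$, the Bayes risk for $S_1v_\varsigma$ is thus at least $c\gamma r/2$. Lemma~\ref{lem:bit} completes the proof. \qed

\end{document}
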